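# MARKOVIAN SEQUENTIAL CONTROL PROCESSES — THE ORDERINGS OF EXPECTED COSTS THAT ADMIT OPTIMAL STATIONARY RULES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We work in the setting of Derman [2]. A *model* consists of a finite or denumerable set $I$ of states, a finite number $K_i$ of decisions at each state $i$, transition probabilities $q_{ij}(k)$, and a bounded set of real costs $w_{ik}$. The model is *finite* if $I$ is. A rule $R$ selects the decision $\Delta_t$, possibly at random, in the light of the state $Y_t$ and the history. "Stationary" will always mean non-randomized and stationary.

An initial distribution $\beta$ and a rule $R$ determine the *stream* of expected costs

$$m(\beta,R)=(m_0,m_1,\ldots),\qquad m_t=E\,w_{Y_t\Delta_t}.$$

We write $m(i,R)$ when $\beta$ is concentrated at $i$. Let $B$ be the space of bounded real sequences, with the supremum norm. Let $V$ be the subspace of streams produced by finite models under stationary rules. Put

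$$e=(1,0,0,\ldots),\qquad \mathbf 1=(1,1,\ldots),\qquad Sx=(0,x_0,x_1,\ldots),$$

$$\tilde x(z)=(1-z)\sum_{t\ge0}x_tz^t .$$

Thus $\tilde x(\alpha)$ is the normalized discounted cost, and $S$ multiplies $\tilde x$ by $z$. For $x\in V$ the function $\tilde x$ is rational, it has no pole in $[0,1]$, and $\tilde x(1)$ is the average cost.

Derman proved that every model has a stationary rule minimizing the discounted cost. He then asked when the average cost can take its place. He also noted that Blackwell's theorem [1] on discount factors near one is lost when $I$ is infinite (see Maitra [11]). Many other ways of comparing streams are in use, among them overtaking, Veinott's sensitive criteria [13], and weighted sums of discounted costs [3]. The existence question has been examined for each separately. Our object is to find all the ways of comparing streams for which such a theorem is true.

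A *criterion* on $B$, or on $V$, is any reflexive and transitive relation $\preceq$. We read $x\preceq y$ as "$x$ is at least as good as $y$." We do not assume that it is complete, monotone, continuous, additive, or given by a number. A stationary rule $f$ is *best* in a model if

$$m(\beta,f)\preceq m(\beta,g)$$

for every $\beta$ and every stationary $g$. For a criterion on $B$, it is *optimal* if the same holds against every rule.

We shall obtain complete lists.

* A criterion has a best stationary rule in every model exactly when it is a coarsening of an order of the following kind: discounted costs, and their derivatives in the discount factor, are compared lexicographically along a well-ordered list of discount factors less than one.
* If only finite models are considered, one new possibility appears. The list may end with the average cost, the bias, and the later terms of Veinott's expansion.
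* If stationarity is not demanded, we obtain the corresponding list among criteria given by a convex cone.

In particular, consider the translation invariant criteria on $V$ that prefer any cost of finite duration to a perpetual unit cost. Veinott's are the only ones with a best stationary rule in every finite model.

Earlier characterizations mostly start from axioms on preferences. Koopmans [9] treats discounting in this way, Jonsson [8] treats 0-discount optimality in finite models, and [12] treats lexicographic rewards. The closest work that starts from the existence of stationary rules is that of Kozachinskiy [10]. He considers the expectation of a continuous function of a sequence of labels from a finite set. He shows that optimal stationary rules exist in all finite models only for discounted sums, where the discount factor may depend on the label. His criteria need not be functions of the expected costs, but continuity excludes the average and lexicographic criteria. Lexicographic optimization over finitely many discount factors was used by Feinberg and Shwartz [3]. Optimal rules for finitely additive averages of the stream are studied in [4].

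## 2. Existence Theorems

Let $\ell_\xi$, $\xi<\gamma$, be linear functionals indexed by a countable ordinal $\gamma$, possibly $0$. Their *lexicographic cone* $\Lambda$ consists of the $x$ for which either all $\ell_\xi(x)$ vanish or the first non-zero one is positive. For $\xi\le\gamma$ set

$$M_\xi=\{x:\ \ell_\eta(x)=0\ \text{ for all }\eta<\xi\}.$$

For $0\le\alpha<1$, let $c_k(x,\alpha)$ be the coefficient of $(z-\alpha)^k$ in the Taylor expansion of $\tilde x$ at $\alpha$. For $x\in V$, let $c_k(x,1)$ be the coefficient of $(1-z)^k$ in the expansion at $1$.

A *scheme* of length $\gamma$ is a family of pairs $(\alpha_\xi,\sigma_\xi)$, $\xi<\gamma$, with $0\le\alpha_\xi\le1$ and $\sigma_\xi=\pm1$, such that

(a) the number $k_\xi$ of indices $\eta<\xi$ with $\alpha_\eta=\alpha_\xi$ is finite;

(b) if $\alpha_\xi$ is $0$ or $1$, and $\xi+1<\gamma$, then $(\alpha_{\xi+1},\sigma_{\xi+1})=(\alpha_\xi,\sigma_\xi)$.

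Its functionals are

$$\ell_\xi(x)=\sigma_\xi\,c_{k_\xi}(x,\alpha_\xi).$$

Thus each repetition of a discount factor calls for the next derivative there. A criterion *follows* the scheme if $x\preceq y$ whenever $y-x\in\Lambda$. Such a criterion may ignore distinctions made by the scheme, but it never reverses one.

**Theorem 1:** *For a criterion on $B$ the following are equivalent.*

*(i) Every model has a best stationary rule.*

*(ii) Every model has an optimal stationary rule.*

*(iii) The criterion follows a scheme in which every $\alpha_\xi$ is less than $1$.*

**Theorem 2:** *A criterion on $V$ has a best stationary rule in every finite model if and only if it follows a scheme of length at most $\omega$.*

A scheme of length at most $\omega$ is a sequence of signed discount factors in $(0,1)$. If this sequence is finite, it may be followed by a run at $0$ or by a run at $1$. The scheme made of $n+2$ pairs $(1,+1)$ gives Veinott's $n$-discount order. The infinite run of these pairs gives Blackwell's order.

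The first half of Derman's proof produces an optimal rule without regard to stationarity. That half also has a converse.

**Theorem 3:** *Let $P\subset B$ be a convex cone containing $0$. The following are equivalent.*

*(i) For every model and every $\beta$ there is a rule $R^*$ with $m(\beta,R)-m(\beta,R^*)\in P$ for all $R$.*

*(ii) $P$ is the lexicographic cone of a countable well-ordered family of summable functionals, that is, functionals $x\mapsto\sum_t b_tx_t$ with $\sum_t|b_t|<\infty$.*

**Proof:** In this section we construct the rules whose existence is asserted. The converses are proved in Section 3.

We use Lemmas 1 and 2 of [2]. They state that the space of all rules is compact under pointwise convergence of the decision probabilities, and that each $m_t(\beta,R)$ is continuous in $R$.

**Lemma 1.** *Let $\Lambda$ be the lexicographic cone of summable functionals $\ell_\xi$, $\xi<\gamma$.*

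*(a) Suppose $x^n\in\Lambda$, and the partial sums of $\sum_n x^n$ are bounded and converge coordinatewise to $x$. Then $x\in\Lambda$. Moreover, $x\in M_\gamma$ if and only if every $x^n\in M_\gamma$.*

*(b) For every model and every $\beta$ there is a rule $R^*$ with $m(\beta,R)-m(\beta,R^*)\in\Lambda$ for all $R$.*

**Proof:** (a) By dominated convergence, $\ell_\xi(x)=\sum_n\ell_\xi(x^n)$. At the least $\xi$ for which some term is non-zero, if there is one, all the terms are non-negative.

(b) Each function $R\mapsto\ell_\xi(m(\beta,R))$ is continuous. Let $\mathcal R_0$ be the space of all rules. Let $\mathcal R_{\xi+1}$ be the set on which the $\xi$-th function attains its minimum over $\mathcal R_\xi$, and take intersections at limit ordinals. These sets are compact and non-empty. Take $R^*\in\mathcal R_\gamma$. If $\xi$ is the first index at which the values for $R$ and $R^*$ differ, then $R\in\mathcal R_\xi$, so the value for $R$ is the larger. ∎

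Part (b) shows that (ii) implies (i) in Theorem 3.

For a scheme, $M_\xi$ consists of the $x$ such that $\tilde x$ vanishes at each $\alpha$ to an order at least the number of $\eta<\xi$ with $\alpha_\eta=\alpha$. Hence, for every polynomial $r$,

$$r(S)M_\xi\subset M_\xi,\qquad \ell_\xi(r(S)x)=r(\alpha_\xi)\,\ell_\xi(x)\quad(x\in M_\xi).\tag{1}$$

Also

$$c_{k+1}(Sx,0)=c_k(x,0),\qquad c_{k+1}((1-S)x,1)=c_k(x,1).\tag{2}$$

From (1), (2) and condition (b) we get $S\Lambda\subset\Lambda$. If no $\alpha_\xi$ is $0$, then $S$ also maps $\Lambda\setminus M_\gamma$ into itself.

**Lemma 2.** *Fix a model and a scheme with all $\alpha_\xi<1$. At each state there is a non-empty set of decisions, called conserving, with the following properties. If a stationary rule $f$ uses only conserving decisions, then $m(\beta,R)-m(\beta,f)\in\Lambda$ for all $\beta$ and $R$. If no $\alpha_\xi$ is $0$, this difference lies in $M_\gamma$ only when $R$, started from $\beta$, almost surely uses only conserving decisions.*

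**Proof:** The functionals of the scheme are summable. Let $R_i$ be the rule given by Lemma 1(b) for the initial state $i$, and put $v(i)=m(i,R_i)$. Define

$$d_{ik}=w_{ik}e+S\sum_jq_{ij}(k)v(j)-v(i).$$

The first two terms form the stream of a rule started at $i$. Hence $d_{ik}\in\Lambda$.

Let $P_t(j,k)$ be the probability that $Y_t=j$ and $\Delta_t=k$ under $\beta$ and $R$. Then

$$m(\beta,R)-\sum_i\beta_iv(i)=\sum_{t\ge0}\ \sum_{j,k}P_t(j,k)\,S^td_{jk}.\tag{3}$$

Indeed, the inner sums converge in norm, and the sum over $t\le T$ telescopes to

$$(m_0,\ldots,m_T,0,\ldots)+S^{T+1}E\,v(Y_{T+1})-E\,v(Y_0).$$

This is bounded and converges coordinatewise to the left side of (3).

By Lemma 1(a), the left side of (3) lies in $\Lambda$. It lies in $M_\gamma$ if and only if $S^td_{jk}\in M_\gamma$ whenever $P_t(j,k)>0$. Call $k$ conserving at $i$ if $d_{ik}\in M_\gamma$. For $R_i$ started at $i$ the left side is zero, so the term $t=0$ supplies a conserving decision at $i$. Both assertions follow on subtracting (3) for $f$ from (3) for $R$. ∎

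Thus (iii) implies (ii) in Theorem 1, and (ii) plainly implies (i).

Lemma 2 also gives the existence assertion of Theorem 2, unless some $\alpha_n$ equals $1$. In that case take the least such $n$. By (b), the earlier factors lie in $(0,1)$, and all the pairs from $n$ on equal one pair $(1,\sigma)$.

Retain only the decisions that are conserving for the first $n$ pairs. Blackwell's theorem [1] states that in a finite model one stationary rule minimizes the discounted cost, from every state, for all discount factors sufficiently near $1$. Let $f$ be such a rule for the reduced model with costs $\sigma w_{ik}$.

For a stationary rule $g$ of the original model, put $x=m(\beta,g)-m(\beta,f)$. If one of $\ell_0(x),\ldots,\ell_{n-1}(x)$ is non-zero, the first such is positive. Otherwise $g$ uses only conserving decisions at the states it reaches from $\beta$. Then $\sigma\tilde x\ge0$ just below $1$, so the first non-zero $c_k(x,1)$, if any, has sign $\sigma$. In either case $x\in\Lambda$, and $f$ is best.

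## 3. Counter-Examples

We prove the converses by showing that each possible departure from the stated form leads to a model in which the required rule does not exist.

Until we come to Theorem 3, we assume one of the following:

* $X=B$, and every model has a best stationary rule;
* $X=V$, and every finite model has a best stationary rule.

In the second case all the models constructed will be finite.

A decision *delivers* $x\in X$ if it costs $x_0$ and leads into an uncontrolled part of the model whose stream is $(x_1,x_2,\ldots)$. For $X=B$ we take this part to be a deterministic chain. For $X=V$ we take it to be a finite Markov chain.

Define

$$P=\{d\in X:\ y\preceq y+\lambda S^nd\ \text{ for all }y\in X,\ \lambda>0,\ n\ge0\}.$$

By transitivity $P$ is a convex cone, and clearly $SP\subset P$. Hence $N=P\cap(-P)$ is a subspace invariant under $S$. It suffices to find a scheme of the required kind with $\Lambda\subset P$.

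Write $d>0$ to mean $-d\notin P$. A *witness* for $d$ is a triple $(y,\lambda,n)$, with $0<\lambda\le\frac12$, for which $y\preceq y-\lambda S^nd$ is false. Transitivity gives two facts.

**(W1)** Every $d>0$ has a witness. If $(y,\lambda,n)$ is one and $L$ is a positive integer, then $d/L$ has a witness $(y',\lambda,n)$ with $\|y'\|\le\|y\|+\|d\|$.

To see this, cut a segment along which the comparison fails into equal parts. The comparison must fail along one of the parts.

**(W2)** A witness for $d$ is a witness for every $d'$ with $d'-d\in P$.

This holds because $y-\lambda S^nd'\preceq y-\lambda S^nd$.

The next lemma lets us disqualify rules by giving the model additional entrances. Two entrances to one decision state are used in a similar way in [10].

**Lemma 3.** *Take a model and a family of triples $(\beta,u,d)$, where $d>0$ and $u-d=m(\beta,h)$ for some stationary rule $h$, which may depend on the triple. Suppose either that the family is finite, or that all of the following hold: $X=B$, the family is countable, the $u$'s are bounded, and the $d$'s have witnesses whose $y$'s are bounded. Then there is a stationary rule $f$ such that $m(\beta,f)\ne u$ for every triple.*

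**Proof:** Consider one triple, and a witness $(y,\lambda,n)$ for its $d$. Adjoin a chain of $n$ costless uncontrolled states that ends by entering the model according to $\beta$. Adjoin also an uncontrolled part with stream $(y-\lambda S^nu)/(1-\lambda)$.

Let $\beta'$ start the process at the head of the chain with probability $\lambda$, and in the other new part with probability $1-\lambda$. If $n=0$, starting at the head of the chain means starting according to $\beta$. For every stationary $g$,

$$m(\beta',g)=y+\lambda S^n\big(m(\beta,g)-u\big).$$

Do this for all the triples. By hypothesis the result is a model with bounded costs, and it is finite if $X=V$. It has the same stationary rules as before. Let $f$ be a best one. If $m(\beta,f)=u$ for some triple, comparison with $h$ from $\beta'$ gives $y\preceq y-\lambda S^nd$, which is false. ∎

We say that a triple *excludes* the stationary rules $g$ with $m(\beta,g)=u$. Thus a family as in Lemma 3 cannot exclude them all.

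**Lemma 4.** *$P\cup(-P)=X$, and $(1-S)P\subset P$.*

**Proof:** Suppose $d>0$ and $-d>0$. Let a state $s$ have two decisions, delivering $0$ and $d$. The triples $(s,d,d)$ and $(s,0,-d)$ exclude both stationary rules. This proves the first assertion. In particular, $d>0$ is equivalent to $d\in P\setminus N$.

If $x\in N$, then $(1-S)x\in N$. Suppose then that $x>0$ and $(1-S)x\notin P$, so that $Sx-x>0$. Take two states, $1$ and $2$. At each of them one may either deliver $-x$ or pass to the other at no cost. The four stationary rules have the following pairs of streams from states $1$ and $2$:

$$(-x,-x),\qquad(-x,-Sx),\qquad(-Sx,-x),\qquad(0,0).$$

The triples $(1,-x,Sx-x)$ and $(2,-x,Sx-x)$ exclude the first three rules. The triple $(1,0,x)$ excludes the fourth. ∎

Call $a$ a *unit* of a subspace $M$ if $a\in M$, $a>0$, and for each $x\in M$ there is a real $t$ with $ta-x\in P$. The next lemma takes the place of a continuity assumption. It is related to the theory of convex series [7].

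**Lemma 5.** *Let $X=B$, and let $M$ be a closed subspace not contained in $N$. There are $a\in M$ with $a>0$, and a number $\delta>0$, such that $a-x\in P$ whenever $x\in M$ and $\|x\|\le\delta$. In particular, $a$ is a unit of $M$.*

**Proof:** Suppose not. Choose $x^1\in M$ with $x^1>0$. Given $x^n>0$, the assertion fails for $a=2x^n$ and $\delta=2^{-n}$. By Lemma 4 there is therefore an $x^{n+1}\in M$ with

$$\|x^{n+1}\|\le2^{-n},\qquad x^{n+1}-2x^n\in P.$$

Then $x^{n+1}>0$, and the construction continues.

Put $d^n=2^n(x^{n+1}-x^n)$. These sequences are uniformly bounded, and

$$d^n-x^1\in P,\qquad\sum_{n\ge1}2^{-n}d^n=-x^1.$$

Take states $s_1,s_2,\ldots$, where $s_n$ has two decisions, delivering $0$ and $d^n$. Let $\beta$ give probability $2^{-n}$ to $s_n$. The triples $(s_n,d^n,d^n)$ exclude every stationary rule that chooses some $d^n$. The rule that chooses all of them has stream $-x^1$ from $\beta$. Hence $(\beta,0,x^1)$ is also an admissible triple, and it excludes the one remaining rule.

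By (W2), a single witness serves for all these triples. This contradicts Lemma 3. ∎

The first assertion of the next lemma is the standard construction for an ordered vector space; compare [6].

**Lemma 6.** *Let $M$ be a subspace of $X$ with a unit $a$. There is a linear functional $\ell$ on $M$ such that $\ell(a)=1$, $\ell\ge0$ on $P\cap M$, and $\ell(x)>0$ implies $x>0$. If $SM\subset M$, then there is an $\alpha\in[0,1]$ with $\ell(Sx)=\alpha\ell(x)$ on $M$.*

**Proof:** Set $\ell(x)=\inf\{t:ta-x\in P\}$. The set is non-empty. It is bounded below, because $t'a+x\in P$ for some $t'$, and $(t+t')a\in P$ forces $t+t'\ge0$.

We have $ta-x\in P$ for $t>\ell(x)$, and $x-ta>0$ for $t<\ell(x)$. Each of these relations is preserved by addition and by multiplication by positive numbers. Hence $\ell$ is linear, and the stated properties follow.

Now let $SM\subset M$. Both $S$ and $1-S$ preserve $P$. So $\ell\circ S$ and $\ell\circ(1-S)$ are non-negative on the half-space $\{\ell>0\}$. Each is therefore a non-negative multiple of $\ell$. ∎

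The following example is of the kind used by Maitra [11], in which it always pays to wait a little longer.

**Lemma 7.** *If $X=B$, the number $\alpha$ in Lemma 6 is less than $1$.*

**Proof:** Suppose $\alpha=1$. Take states $1,2,\ldots$. At state $n$ one may either pass to $n+1$ at no cost or deliver $-(1-1/n)a$. The streams of the stationary rules from state $1$ are

$$u^n=-(1-1/n)S^{n-1}a,\qquad n\ge1.$$

The rule that always passes has stream $0=u^1$.

Put $d^n=u^n-u^{n+1}$. Then $\ell(d^n)=1/(n(n+1))$, so $d^n-a/L\in P$ for $L>n(n+1)$. By (W1) and (W2), the $d^n$ have witnesses whose $y$'s are bounded. The triples $(1,u^n,d^n)$ exclude every stationary rule, contrary to Lemma 3. ∎

**Completion of the proof of Theorem 1.** Let $X=B$. We define pairs $(\alpha_\xi,\sigma_\xi)$ recursively, with $\alpha_\xi<1$, so that $\ell_\xi$ is not zero on $M_\xi$ and

$$x\in M_\xi,\quad\ell_\xi(x)>0\quad\Longrightarrow\quad x>0.\tag{4}$$

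Suppose the pairs with index below $\xi$ have been defined. If $M_\xi\subset N$, stop and put $\gamma=\xi$. Otherwise, since $M_\xi$ is closed and invariant under $S$, Lemmas 5–7 give a functional $\ell$ on it and a number $\alpha<1$. The number $k$ of earlier occurrences of $\alpha$ is finite, because $M_\xi\ne\{0\}$.

Let $x\in M_\xi$ satisfy $c_k(x,\alpha)=0$. Then $\tilde x(\alpha)=0$, and the bounded sequence

$$y_t=\sum_{s>t}\alpha^{s-t-1}x_s$$

satisfies $(S-\alpha)y=x$. Since $\tilde y(z)=\tilde x(z)/(z-\alpha)$, we have $y\in M_\xi$. Hence $\ell(x)=0$.

It follows that $\ell$ is a non-zero multiple of $c_k(\cdot,\alpha)$ on $M_\xi$. Take $\alpha_\xi=\alpha$, and let $\sigma_\xi$ be the sign of the multiple. Then (4) holds, and we have also shown that

$$M_{\xi+1}=(S-\alpha_\xi)M_\xi.\tag{5}$$

The recursion stops at a countable ordinal. Otherwise, for some $n$ and some countable $\xi$, infinitely many indices $\eta<\xi$ would have $\alpha_\eta\le1-1/n$. The identity theorem for analytic functions would then give $M_\xi=\{0\}$, and the recursion would have stopped.

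It remains to verify (b). Suppose $\alpha_\xi=0$ and $\xi+1<\gamma$, and write $T=S$. If $x\in M_\xi$ and $\ell_\xi(x)>0$, then $Tx\in P\cap M_{\xi+1}$, so $\ell_{\xi+1}(Tx)\ge0$. Consequently

$$\ell_{\xi+1}(Tx)=c\,\ell_\xi(x)\qquad(x\in M_\xi)$$

for some $c\ge0$. By (5), $c\neq0$. Replacing $x$ by $Sx$ and using (1) gives $\alpha_{\xi+1}=\alpha_\xi$. Then (2) gives $\sigma_{\xi+1}=\sigma_\xi$.

We thus have a scheme. From (4) and $M_\gamma\subset N$ we get $\Lambda\subset P$. Hence (i) implies (iii). ∎

**Completion of the proof of Theorem 2.** Let $X=V$. We use Hausdorff's theorem [5] that a polynomial strictly positive on $[0,1]$ is a non-negative linear combination of products $z^j(1-z)^k$. Together with Lemma 4 it gives

$$r(S)P\subset P\qquad\text{whenever }r>0\text{ on }[0,1].\tag{6}$$

Let $V_0\subset V$ consist of the sequences $p(S)\mathbf 1$, where $p$ is a polynomial. For such a sequence $\tilde x=p$. We carry out the preceding recursion inside $V_0$.

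After $n$ steps, put $p_n(z)=\prod_{j<n}(z-\alpha_j)$. Then $M_n\cap V_0$ consists of the sequences $r(S)p_n(S)\mathbf 1$, with $r$ a polynomial. If this space lies in $N$, stop. If not, then $p_n(S)\mathbf 1\notin N$, and we can choose the sign so that $a=\pm p_n(S)\mathbf 1>0$. By (6), $ta-r(S)a\in P$ when $t>\max_{[0,1]}r$. Thus $a$ is a unit.

Lemma 6 now gives an $\alpha\in[0,1]$ with $\ell(r(S)a)=r(\alpha)$. If $\alpha$ has occurred $k$ times before, then $p_n$ has a zero of order exactly $k$ at $\alpha$. So $\ell$ is a non-zero multiple of $c_k(\cdot,\alpha)$ on $M_n\cap V_0$. Define $(\alpha_n,\sigma_n)$ as before.

Relations (4) and (5) hold within $V_0$. Condition (b) follows as before, with $T=S$ when $\alpha_n=0$ and $T=1-S$ when $\alpha_n=1$. If the recursion does not stop at a finite stage, then $M_\omega\cap V_0=\{0\}$. We therefore have a scheme of length at most $\omega$ with $\Lambda\cap V_0\subset P$.

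Finally, let $x\in V$ belong to $\Lambda$. Write $\tilde x=p/r$ with polynomials $p$ and $r$, where $r>0$ on $[0,1]$. By (1), $r(S)x\in\Lambda\cap V_0\subset P$. If $x\notin P$, then $-x\in P$, and for small $\varepsilon>0$ relation (6) gives

$$\varepsilon x=r(S)x+(r(S)-\varepsilon)(-x)\in P.$$

This is a contradiction. Hence $\Lambda\subset P$. ∎

**Completion of the proof of Theorem 3.** Now let $P$ be a cone satisfying (i) of that theorem. Define $N$ and the relation $d>0$ from this $P$ as before.

In the model whose two decisions deliver $0$ and $d$, the rule $R^*$ has stream $\theta d$ with $0\le\theta\le1$. Then $-\theta d$ and $(1-\theta)d$ belong to $P$. So $P\cup(-P)=B$.

The conclusion of Lemma 5 also holds. Suppose it fails, and construct the model and the distribution $\beta$ of its proof. If $R^*$ chose $d^n$ with positive probability, changing that choice alone would show that $-d^n\in P$, which is false. So $R^*$ has stream $0$. Comparison with the rule that chooses every $d^n$ gives $-x^1\in P$, which is also false.

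Let $M$ be the common kernel of a family of summable functionals, and suppose $M\not\subset N$. The first part of Lemma 6 uses only a unit and the relation $P\cup(-P)=B$, so it gives a functional $\ell$ on $M$. This functional is bounded, since $\ell(x)\le1$ for $\|x\|\le\delta$. We show that it is the restriction of a summable functional.

Let $M^{(n)}$ consist of the members of $M$ whose first $n$ coordinates vanish, and let $\varepsilon_n$ be the norm of $\ell$ on $M^{(n)}$. These norms are non-increasing. Suppose they do not tend to zero. Then there are uniformly bounded $x^n\in M^{(n)}$, $n\ge0$, with

$$\ell(x^n)=-\frac n{n+1}.$$

Take states $0,1,2,\ldots$. At state $n$ one may either pass to $n+1$ at no cost or deliver $(x^n_n,x^n_{n+1},\ldots)$. From state $0$, every rule has a stream $\sum_n\theta_nx^n$ with $\theta_n\ge0$ and $\sum_n\theta_n\le1$. Such a stream lies in $M$, and $\ell$ exceeds $-1$ on it. Hence $m(0,R^*)-x^n>0$ for large $n$. Since $x^n$ is itself the stream of a rule, this contradicts (i). So $\varepsilon_n\to0$.

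By the Hahn–Banach theorem, the restriction of $\ell$ to $M^{(n)}$ extends to $M$ with norm $\varepsilon_n$. The difference between $\ell$ and this extension vanishes on $M^{(n)}$, so it is a linear combination of the first $n$ coordinates. Thus $\ell$ is a norm limit of restrictions of summable functionals.

These restrictions form a closed subspace of the dual of $M$. For let $A$ be the space of summable sequences, and $A_M$ the subspace annihilating $M$. Then $M$ is the dual of the Banach space $A/A_M$, and this space embeds isometrically in its second dual. Hence $\ell$ is the restriction of a summable functional.

Starting from $M_0=B$, we can therefore choose summable functionals $\ell_\xi$, not zero on $M_\xi$ and satisfying (4), for as long as $M_\xi\not\subset N$. Their closed spans in the separable space $A$ increase strictly. So the recursion stops at a countable $\gamma$, with $M_\gamma\subset N$. Then $\Lambda\subset P$. If $x\notin\Lambda$, then $-x>0$ by (4), so $x\notin P$. Hence $P=\Lambda$. ∎

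## 4. Remarks

Call a criterion *translation invariant* if $x\preceq y$ implies $x+v\preceq y+v$ for all $v$. For such a criterion, the only possible coarsening of a scheme is to cut it short.

**Corollary 1.** *A translation invariant criterion has the property in Theorem 1, or in Theorem 2, if and only if there is a scheme of the kind named in that theorem for which $x\preceq y$ is equivalent to $y-x\in\Lambda$.*

**Proof:** Only necessity needs proof. Take a scheme that the criterion follows. The set $G=\{d:0\preceq d\preceq0\}$ is an additive group containing $M_\gamma$. Let $\xi$ be the least index at which $\ell_\xi$ is not zero on $G$, and put $\xi=\gamma$ if there is none. Then $G\subset M_\xi$.

If $\xi<\gamma$, choose $d\in G$ with $\ell_\xi(d)>0$. For $x\in M_\xi$ and a large integer $L$ we have $-Ld\preceq x\preceq Ld$, so $x\in G$. Thus $G=M_\xi$ in either case, and the first $\xi$ pairs form the required scheme. ∎

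Call a criterion *patient* if $\mathbf 1\preceq x$ is false for every $x$ with only finitely many non-zero terms. The average cost is patient, and so is every criterion that retains its strict preferences.

**Corollary 2.** *(a) For every patient criterion on $B$, some model has no best stationary rule. If the criterion is given by a convex cone, then for some model and some $\beta$ no rule at all is at least as good as every other.*

*(b) A patient criterion on $V$ has a best stationary rule in every finite model if and only if $x\preceq y$ whenever $\tilde x(\alpha)\le\tilde y(\alpha)$ for all $\alpha<1$ near $1$. The translation invariant ones among these are exactly Veinott's $n$-discount orders, $n=-1,0,1,\ldots$, and Blackwell's order.*

**Proof:** A patient criterion cannot make all streams equivalent. So the family of functionals supplied by Theorem 1, 2 or 3 has a first non-zero member $\ell$. If $\ell$ is summable, there is an $x$ with finitely many non-zero terms and $\ell(x-\mathbf 1)>0$. Then $\mathbf 1\preceq x$, contrary to patience. This proves (a).

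In (b) the same argument shows that $\alpha_0=1$, and taking $x=0$ shows that $\sigma_0=+1$. Condition (b) in the definition of a scheme then makes every pair equal to $(1,+1)$. The assertions now follow from Theorem 2 and Corollary 1. ∎

Thus the failure on a denumerable state space, which Derman suspected for the average cost and reported for Blackwell's criterion, cannot be repaired by any other patient ordering of streams.

**Corollary 3.** *Rank streams by a real function $\Psi$ satisfying $\Psi(c\mathbf 1)=c$ for all $c$. If $\Psi$ is defined on $B$, every model has a best stationary rule if and only if $\Psi(x)=\tilde x(\alpha)$ for some fixed $\alpha\in[0,1)$. If $\Psi$ is defined on $V$, every finite model has one if and only if $\Psi(x)=\tilde x(\alpha)$ for some fixed $\alpha\in[0,1]$.*

**Proof:** Sufficiency is the case of a scheme of length one. For necessity, the normalization shows that the scheme is not empty and that $\sigma_0=+1$. If $c<\tilde x(\alpha_0)<c'$, then $c\mathbf 1\preceq x\preceq c'\mathbf 1$, so $c\le\Psi(x)\le c'$. ∎

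Terms beyond the first $\omega$ can matter in Theorem 1. Arrange the numbers $1-2^{-n}$, $n\ge1$, in any infinite countable well-ordering, and use them as the $\alpha_\xi$. The Blaschke product whose zeros are all of these numbers except $\alpha_\xi$ has bounded real Taylor coefficients. They form a stream on which $\ell_\xi$ alone is non-zero.

We have required one rule to be best for every initial distribution. If it need only be best for every initial state, the conclusions change only in the treatment of ties. To see this, define $P$ and witnesses with $n\ge1$. In Lemma 3 all the states charged by $\beta'$ are then uncontrolled, so $\beta'$ can be replaced by one new state with the averaged cost and transition law. The arguments for Theorems 1 and 2 again produce a scheme with $\Lambda\subset P$, and every $d\in\Lambda\setminus M_\gamma$ satisfies $d>0$. (On $V$, pass to $V_0$ by means of (1) and (6).)

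Now let $y-x\in\Lambda\setminus M_\gamma$, and take a state whose two decisions deliver $x$ and $y$. The construction of Lemma 3 excludes the second decision, so $x\preceq y$. Ties can indeed behave differently: ranking streams by $|x_0|$ always gives a rule that is best from every state, although this criterion follows no scheme.

If the costs are vectors in $\mathbb R^p$, Lemmas 3–7 and the first step of the recursion apply unchanged to $B^p$. Suppose a criterion on $B^p$ has a best stationary rule in every model and does not make all streams equivalent. Then there are a non-zero vector $b$ and a single $\alpha<1$ such that $x\preceq y$ whenever $b\cdot\tilde x(\alpha)<b\cdot\tilde y(\alpha)$. We have not determined the later terms in that case. Nor do our theorems cover intransitive comparisons, or criteria that depend on more of the cost process than its expectations.
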